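# MATRIX MULTIPLICATIVE PARAMETERS AND SUPERLINEAR MINIMIZATION OF TAME CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a deterministic algorithm that uses only function values and subgradients. Counting every evaluation, it converges R-superlinearly on each semialgebraic convex function on $\mathbb R^n$ with bounded level sets. More generally, the function may be definable on balls in a polynomially bounded o-minimal structure. We assume no differentiability, nondegeneracy, uniqueness of the minimizer or knowledge of the optimal value. Accuracy $\varepsilon$ costs $O((\ln\ln\frac1\varepsilon)^2)$ evaluations, and $O(\ln\ln\frac1\varepsilon)$ under an additional doubling condition. These bounds are asymptotic, their constants depend on the function, and arithmetic is exact. Instead of approximating a Hessian, the algorithm fits a matrix multiplicative parameter to scalar equations in function values.

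*Mathematics Subject Classification:* 90C25, 90C60, 65K05, 03C64.

*Key words:* multiplicative parameters, superlinear convergence, nonsmooth convex optimization, o-minimal structures.

## 1 Introduction

The subject of this paper is the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and has bounded level sets. These two assumptions hold throughout. The optimal value is denoted by $f^*$. One *evaluation* at $x$ returns $f(x)$ and an arbitrary subgradient $g(x)$.

Let $N(\varepsilon)$ be the number of evaluations after which all points reported by a method satisfy $f(x)-f^*\le\varepsilon$. Convergence is R-linear if $N(\varepsilon)=O(\ln\frac1\varepsilon)$, and R-superlinear if $N(\varepsilon)=o(\ln\frac1\varepsilon)$.

Stanimirović, Miladinović and Djordjević [20] sought the speed of a Newton-type method without computing the Hessian and without the secant equation. They determined a scalar multiplicative parameter from function values, and proved linear convergence for uniformly convex $C^2$ functions. We show that scalar equations in function values can give superlinear convergence, even when the Hessian is singular or does not exist.

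We call $f$ *tame* if its restrictions to closed balls are definable in a polynomially bounded o-minimal expansion of the real field [5]. Semialgebraic functions are tame. So are functions built from semialgebraic continuous functions, real analytic functions and positive real powers of absolute values by finitely many sums, products, maxima and compositions [5, 15]. The properties of such structures that we use are listed in Proposition 4.1.

We say that $f$ satisfies the *doubling condition* if there is $M$ such that

$$f(x),f(y)\le f^*+t\ \Longrightarrow\ f(2x-y)\le f^*+Mt,\qquad 0<t\le1. \tag{1.2}$$

It holds, for instance, if near a unique minimizer $x^*$ the difference $f-f^*$ lies between two positive multiples of $\sum_j|l_j(x-x^*)|^{\theta_j}$, with linear forms $l_j$ and exponents $\theta_j\ge1$.

Our main result, Theorem 4.2, gives a single algorithm, with only a starting point as input, for which:

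- $N(\varepsilon)=O((\ln\ln\frac1\varepsilon)^2)$ if $f$ is tame;
- $N(\varepsilon)=O(\ln\ln\frac1\varepsilon)$ if $f$ is tame and satisfies (1.2);
- $N(\varepsilon)=o(\ln\frac1\varepsilon)$ if $f$ is $C^2$ near a minimizer with positive definite Hessian, which covers the class in [20];
- $N(\varepsilon)=O(\ln\frac1\varepsilon)$ for every $f$ in (1.1).

The constants depend on $f$ and on the starting point.

We use the following notation. Put $d=n+1$ and $\nu=5(d+1)$. The last coordinate of $z=(x,v)\in\mathbb R^d$ is its *height*, and $h(z)=f(x)-v$. For $\ell>f^*$, the *cap*

$$\mathcal C(\ell)=\{(x,v): f(x)\le v\le\ell\}$$

is a convex body, that is, a compact convex set with nonempty interior.

For a $d$-dimensional simplex $\Sigma$ with barycentric coordinates $\beta_0,\dots,\beta_d$, let $\Pi(\Sigma)=\{z:\max_j|\beta_j(z)|\le5\}$. Let $H(\Sigma)$ be the difference between the largest and smallest heights in $\Sigma$. The *frame* of $\Sigma$ is the affine coordinate system in which $\Sigma$ is a fixed regular simplex with edge $\sqrt2$, centered at the origin. In this frame $\Sigma$ contains the centered ball of radius $1/(d+1)$, and $\Pi(\Sigma)$ lies in the centered open ball of radius $\nu$.

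We call $\Sigma$ *round* in $\mathcal C(\ell)$ if $\Sigma\subset\mathcal C(\ell)\subset\Pi(\Sigma)$. Heights in $\Pi(\Sigma)$ differ by at most $\nu H(\Sigma)$, so a round simplex satisfies

$$H(\Sigma)\le\ell-f^*\le\nu H(\Sigma),\qquad \operatorname{vol}\mathcal C(\ell)\le(\nu^2/5)^d\operatorname{vol}\Sigma. \tag{1.3}$$

Round simplices are produced by a version of Lenstra's exchange procedure [11], combined with the ellipsoid method [6].

**Algorithm 1.1** Rounding.

*Require:* A level $\ell$ and a simplex $\Sigma\subset\mathcal C(\ell)$.

1. For each $j$ and each sign, apply the ellipsoid method to $\mathcal C(\ell)\cap\Pi(\Sigma)\cap\{\pm\beta_j\ge2\}$, starting from the ball of radius $\nu$ in the frame. Stop when a point of this set is found or the ellipsoid has volume below $2^{-d}\operatorname{vol}\Sigma$.
2. If a point was found for some $j$, exchange it for the $j$-th vertex and go to Step 1.
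3. Return $\Sigma$.

Step 1 takes $O(d^3\ln d)$ evaluations, and each exchange at least doubles the volume. The output is round. Otherwise some $y\in\mathcal C(\ell)$ has $\max_j|\beta_j(y)|=5$, and $(y+\Sigma)/2$ lies in one of the sets of Step 1, which contradicts the stopping rule.

Section 2 discusses earlier work and the idea of the method. Section 3 defines the algorithm, and Section 4 proves its convergence rates. Section 5 gives examples and shows that convexity alone is not enough.

## 2 Motivation

The method GDQN of [20] replaces the Hessian by $\gamma_kI$. It determines the parameter from the Taylor equation

$$f(x_{k+1})=f(x_k)+g(x_k)^T(x_{k+1}-x_k)+\tfrac12\gamma_{k+1}\|x_{k+1}-x_k\|^2. \tag{2.1}$$

On quadratics this gives the parameter of Barzilai and Borwein [1], whose method has a linear worst-case asymptotic rate [22]. Scalar conditions on a full matrix were studied in [4]. Classical secant methods are superlinear, but their theory requires a nonsingular Hessian; see [18].

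Without smoothness, cutting plane methods converge linearly. Recent versions attain the optimal worst-case order with quadratic work per evaluation [9, 23], and a linear rate cannot be improved over all convex functions [16]. The search for a superlinear method for structured nonsmooth functions, when the structure is hidden from the method, goes back to the 1970s [14]. The closest results known to us are the following.

- Lemaréchal and Mifflin [10] obtain superlinear convergence in one variable, under regularity assumptions.
- The $\mathcal{VU}$-algorithm [13] is superlinear along its serious steps, under nondegeneracy assumptions and with suitable second-order information.
- The bundle Newton method [12] uses Hessians and is analyzed for nondegenerate maxima of smooth strongly convex functions.
- Charisopoulos and Davis [2] obtain superlinear convergence from subgradients, even without convexity. They need sharp growth and the optimal value.
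- For structured nonsmooth functions with quadratic growth, the first-order methods of [7] and [3] have local linear and nearly linear rates, respectively.

We know of no earlier superlinear result that covers all semialgebraic convex functions with bounded level sets.

Our starting point is to write Taylor's formula between $x$ and the unknown minimizer. For a quadratic function the Hessian can then be eliminated:

$$f(x)-f^*=\tfrac12\,g(x)^T(x-x^*). \tag{2.2}$$

For a function homogeneous of degree $\theta$ about $x^*$, the factor $\frac12$ becomes $1/\theta$. Jacobson and Oksman [8] based a minimization method on fitting this identity of Euler. We replace the scalar factor by a matrix $W$ and fit

$$f(x)-\varphi=g(x)^T(Wx+q). \tag{2.3}$$

Like (2.1), this is one scalar equation involving a function value and no gradient differences. It is linear in the unknowns $W,q,\varphi$.

Equation (2.3) says that the vector field $(Wx+q,\ v-\varphi)$ is tangent to the graph of $f$. Its flow therefore carries caps onto smaller caps. We prove that every tame convex function has such a symmetry asymptotically. If the symmetry is known to accuracy $\delta$, its flow can be followed for a time proportional to $\ln\frac1\delta$, and one such step multiplies the error by a power of $\delta$.

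## 3 The extrapolation method

The method keeps a level $\ell$, a simplex $\Sigma$ that is round in $\mathcal C(\ell)$, and a step length $\lambda$. An integer $m\ge1$ fixes the number of samples and the tolerance $\delta=e^{-m\lambda}$.

A *sample* consists of a point $z_i=(x_i,v_i)$ and a positive multiple $p_i$ of $(g(x_i),-1)$. We scale $p_i$ so that, as a linear functional, it has norm one in the frame. Samples satisfy

$$v_i\le\ell,\qquad \operatorname{dist}(z_i,\mathcal C(\ell))\le\delta,\qquad p_i^T(z-z_i)\le0\quad\text{for all } z\in\operatorname{epi}f, \tag{3.1}$$

where the distance is measured in the frame.

Fix a sequence $(y_i)$ dense in the ball of radius $\nu$ and a sequence $(\omega_i)$ dense in the unit sphere. Both are read in the current frame. We use one of two rules for $i=1,\dots,m$.

**(I) Vertical sampling.** Let $x_i$ be the $x$-part of the point $y_i$, and take $z_i=(x_i,f(x_i))$. Discard the sample if $f(x_i)>\ell$.

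**(II) Radial sampling.** Let $z_0$ be the barycenter of $\Sigma$ and $\psi(s)=h(z_0+s\omega_i)$, so that $\psi(0)<0$. Let $\bar s$ be the largest $s\le\nu$ for which $z_0+s\omega_i$ has height at most $\ell$. Discard the sample if $\psi(\bar s)\le0$. Otherwise take $z_i=z_0+b\omega_i$, where $b$ is returned by Algorithm 3.1.

Rule (I) is cheaper. Rule (II) also finds parts of the graph that become vertical when small caps are rescaled. It uses a safeguarded form of the classical secant iteration on $\psi/\psi'$ for roots of unknown multiplicity [21]. Here $\psi'$ is the slope given by the returned subgradient, which is positive beyond the root.

**Algorithm 3.1** The boundary search.

*Require:* A convex function $\psi$ with $\psi(0)<0<\psi(\bar s)$, and $\delta>0$.

1. Set $[a,b]=[0,\bar s]$ and $\mu=1$.
2. Set $w=b-a$. If $w\le\delta$, return $b$.
3. Compute $u_j=\psi(b+jw)/\psi'(b+jw)$ for $j=1,2$. If $u_1=u_2$, go to Step 5. Otherwise set
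$$\hat s=b+w-\frac{wu_1}{u_2-u_1},\qquad [a',b']=[a,b]\cap[\hat s-2^{-\mu-1}w,\ \hat s+2^{-\mu-1}w].$$
4. (Success) If this interval is nonempty and $\psi(a')\le0<\psi(b')$, set $[a,b]:=[a',b']$, $\mu:=2\mu$ and go to Step 2.
5. (Failure) Bisect $[a,b]$, keeping $\psi(a)\le0<\psi(b)$. Set $\mu:=\max\{1,\mu/2\}$ and go to Step 2.

Each pass uses at most five evaluations and at least halves $w$. Under either rule $h(z_i)\ge0$, so the last inequality in (3.1) is the subgradient inequality.

Let $\mathcal X$ be the affine space of vector fields

$$\xi(x,v)=(Wx+q,\ v-\varphi),\qquad W\in\mathbb R^{n\times n},\ q\in\mathbb R^n,\ \varphi\in\mathbb R.$$

We fit (2.3) by the linear least squares problem

$$\min_{\xi\in\mathcal X}\ \frac1m\sum_i\big(p_i^T\xi(z_i)\big)^2+\delta\|\xi\|^2. \tag{3.2}$$

The sum runs over the retained samples, and $\|\xi\|$ is the Euclidean norm of the coefficients of $\xi$ in the frame.

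We write $e^{-\lambda\xi}$ for the time-$\lambda$ map of $\dot z=-\xi(z)$. It is a matrix exponential when affine maps are written as $(d+1)\times(d+1)$ matrices. By $\frac12\Sigma$ we mean $\Sigma$ shrunk by one half about its barycenter.

**Algorithm 3.2** Multiplicative parameter extrapolation (MPE).

*Require:* A point $x_0$, an integer $m\ge1$, and rule (I) or (II).

1. Set $\ell=1+\max\{f(x_0),f(x_0+e_1),\dots,f(x_0+e_n)\}$, where $e_j$ are the coordinate vectors. Let $\Sigma$ have the vertices $(x_0,f(x_0))$, $(x_0,\ell)$ and $(x_0+e_j,\ell)$. Round it by Algorithm 1.1. Set $\lambda=\lambda_0:=4\ln\nu$.
2. Report the $x$-part of a lowest vertex of $\Sigma$. Set $\delta=e^{-m\lambda}$, take the samples, and compute $\xi$ from (3.2).
3. Set $\Sigma'=e^{-\lambda\xi}(\frac12\Sigma)$ and let $\ell'$ be its largest height. If a vertex of $\Sigma'$ lies outside $\operatorname{epi}f$, go to Step 6.
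4. Apply Algorithm 1.1 to $\ell',\Sigma'$ to obtain $\Sigma''$. If more than $3d\log_2\nu$ exchanges occur, abandon it and go to Step 6.
5. (Success) If $\nu H(\Sigma'')\le e^{-\lambda/2}H(\Sigma)$, set $(\ell,\Sigma,\lambda):=(\ell',\Sigma'',2\lambda)$ and go to Step 2.
6. (Failure) Shrink $\Sigma$ by one half toward a lowest vertex, let $\ell$ be its new largest height, and round it. Set $\lambda:=\max\{\lambda_0,\lambda/2\}$ and go to Step 2.

Let $t_k=\ell_k-f^*$ at the start of iteration $k$. The reported point has error at most $t_k$. By (1.3),

$$t_{k+1}\le e^{-\lambda_k/2}t_k\ \text{ after a success},\qquad t_{k+1}\le\Big(1-\frac1{2\nu}\Big)t_k\ \text{ after a failure}. \tag{3.3}$$

Again by (1.3), Step 6 makes at most $d\log_2(2\nu^2/5)$ exchanges. Apart from sampling, the number of evaluations in an iteration is therefore bounded by a polynomial in $n$.

## 4 Convergence of algorithm MPE

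**Proposition 4.1.** *The following hold in an o-minimal expansion of the real field.*

1. *Sets described from definable sets by first-order formulas are definable. A definable family of nonempty sets has a definable selection.*
2. *A bounded definable function on $(0,1)$ has a limit at $0$.*
3. *The members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals. The members of a definable family of functions of one variable are $C^2$ outside a uniformly bounded number of points.*
4. *If the structure is polynomially bounded, every definable $\Gamma:(0,1)\to\mathbb R$ satisfies $|\Gamma(t)|\le t^{-A}$ near $0$ for some $A$. If also $\Gamma(t)\to0$, then $|\Gamma(t)|\le t^a$ near $0$ for some $a>0$.*

For these facts see [5].

We also use three standard facts about convex bodies [19]. Here $d_H$ is the Hausdorff distance, and $p$ is a *normal* of $C$ at $z\in C$ if $p^T(y-z)\le0$ for all $y\in C$.

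- If convex bodies converge to a convex body $C$, so do their intersections with a half-space that meets $\operatorname{int}C$. So do the exit points of rays converging to a ray that starts in $\operatorname{int}C$.
- If $d_H(D,C)\le\eta\le1$, the symmetric difference of $D$ and $C$ has volume at most $K_C\eta$. If one body contains a ball of radius $r>\eta$, the other contains the concentric ball of radius $r-\eta$.
- Every normal at $z\in\partial C$ is a nonnegative combination of limits of unit normals taken at points tending to $z$ where the unit normal is unique. This is [17, Theorem 25.6] applied to a gauge of $C$.

For $C\subset\mathbb R^d$ put $C(s)=C\cap\{v\le s\}$. We say that $f$ has a *limit shape* $C$ if there are affine bijections $A_t$ of $\mathbb R^n$, $0<t\le1$, such that the normalized caps

$$C_t=U_t\,\mathcal C(f^*+t),\qquad U_t(x,v)=\Big(A_tx,\ \frac{v-f^*}{t}\Big),$$

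converge to a convex body $C$ as $t\to0$. The heights in $C$ then fill $[0,1]$. For $t\le\frac12$ put

$$\eta(t)=\sup_{s\le2t}d_H(C_s,C).$$

The change of coordinates $U_t$ preserves the form of the fields in $\mathcal X$.

**Lemma 4.1.** *A tame $f$ has a limit shape, and $\eta(t)\le t^a$ near $0$ for some $a>0$. If $f$ is $C^2$ near a minimizer with positive definite Hessian, then it has a limit shape and satisfies (1.2).*

*Proof.* Let $f$ be tame and let $B$ be the unit ball. By John's theorem there is $A_t$ with $B\subset A_t\{f\le f^*+t\}\subset nB$, and we choose it definably in $t$. Then $C_t\subset nB\times[0,1]$. Also, $C_t$ contains a cone with base $B\times\{1\}$ and apex at height $0$, so its volume is bounded below.

In each direction, the support function of $C_t$ is a bounded definable function of $t$, and so has a limit. Hence $C_t$ converges to a definable convex body $C$. The function $\eta$ is definable and tends to zero, so Proposition 4.1(4) gives the rate.

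In the smooth case, $f(x)-f^*=(\frac12+o(1))(x-x^*)^TG(x-x^*)$ with $G=\nabla^2f(x^*)$. This implies (1.2), and $A_tx=G^{1/2}(x-x^*)/\sqrt{2t}$ gives $C=\{\|x\|^2\le v\le1\}$. □

**Lemma 4.2.** *If $C$ is a limit shape, there is $\xi_*\in\mathcal X$, with last component $v$, such that*

$$e^{-\lambda\xi_*}C=C(e^{-\lambda})\qquad\text{for all }\lambda\ge0. \tag{4.1}$$

*Proof.* Consider the group of affine bijections $T(x,v)=(Ax+b,\ sv)$ with $s>0$, and call $s$ the ratio of $T$. Let $\mathcal S$ consist of those with $s\le1$ and $TC=C(s)$. This set is closed in the group and closed under composition. Its elements with $s\ge\frac12$ form a compact set, because they map $C$ onto bodies between $C(\frac12)$ and $C$.

Every ratio $s\in[\frac12,1)$ occurs in $\mathcal S$. Indeed, $U_tU_{st}^{-1}$ has ratio $s$ and maps $C_{st}$ onto $C_t(s)$. These bodies converge to $C$ and $C(s)$. So the maps and their inverses stay bounded, and any accumulation point belongs to $\mathcal S$.

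We now follow the usual proof of Cartan's closed subgroup theorem. Let $T_s\in\mathcal S$ be an element of ratio $s$ nearest to the identity in operator norm, and put $\rho_s=\|T_s-I\|\ge1-s$. If $T$ is an accumulation point of $T_s$ as $s\to1$, then $TC=C$, and $T_sT^{-1}\in\mathcal S$ has ratio $s$. Minimality therefore forces $\rho_s\to0$.

Along a sequence $s\to1$, let $(T_s-I)/\rho_s\to X$ and $(1-s)/\rho_s\to\kappa\ge0$. For every $\tau\ge0$,

$$T_s^{\lfloor\tau/\rho_s\rfloor}\to e^{\tau X}.$$

Thus $e^{\tau X}\in\mathcal S$, with ratio $e^{-\kappa\tau}$. If $\kappa=0$, these maps and their inverses preserve $C$. Then $T_se^{-\rho_sX}\in\mathcal S$ has ratio $s$ and is at distance $o(\rho_s)$ from $I$, contrary to minimality. Hence $\kappa>0$, and we take $\xi_*=-X/\kappa$. □

The field $\xi_*$ need not be unique, so the fit cannot be expected to recover it. We show that any tangent field in $\mathcal X$ will do.

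Let $\mathcal T_s$ be the linear space of affine fields $\xi$ such that $p^T\xi(z)=0$ whenever $z\in C$ has height below $s$ and $p$ is a normal of $C$ at $z$. Put $\mathcal T=\mathcal T_{1/2}$. By (4.1), the trajectory of $\xi_*$ through a point of $C$ of height below $1$ stays in $C$ for small times of both signs. Hence $\xi_*\in\mathcal T$.

The spaces $\mathcal T_s$ are finite-dimensional and decrease as $s$ increases, and $\mathcal T=\bigcap_{s<1/2}\mathcal T_s$. We may therefore fix $s_0\in(0,\frac12)$ with $\mathcal T_{s_0}=\mathcal T$.

**Lemma 4.3.** *A trajectory of $\xi\in\mathcal T$ through a point of $C$ remains in $C$, in both time directions, as long as its height is below $\frac12$. If $\xi\in\mathcal T\cap\mathcal X$, then*

$$e^{-\lambda\xi}\,C(\tfrac12)=C(\tfrac12e^{-\lambda})\qquad\text{for all }\lambda\ge0. \tag{4.2}$$

*Proof.* The first statement is a case of Nagumo's invariance theorem. Let $\pi$ be the projection onto $C$. Near a time at which the trajectory is in $C$, the point $\pi z$ has height below $\frac12$, and $z-\pi z$ is a normal there. Hence

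$$\Big|\frac{d}{d\tau}\tfrac12\|z-\pi z\|^2\Big|=\big|(z-\pi z)^T(\xi(z)-\xi(\pi z))\big|\le\|\xi\|\,\|z-\pi z\|^2,$$

and Gronwall's inequality keeps the distance at zero.

If $\xi\in\mathcal T\cap\mathcal X$, the normal $(0,-1)$ at a point of height $0$ gives $\varphi=0$. So $e^{-\lambda\xi}$ multiplies heights by $e^{-\lambda}$. By the first statement, it maps $C\cap\{v<\frac12\}$ onto $C\cap\{v<\frac12e^{-\lambda}\}$. Taking closures gives (4.2). □

In the next two lemmas we assume that **$f$ has a limit shape, and that (1.2) holds if rule (I) is used**.

Consider a round simplex $\Sigma$ in $\mathcal C(f^*+t)$, with $t\le\frac12$ and $\eta(t)\le\delta$. We work in the coordinates given by $U_{2t}$ and write $D=C_{2t}$. Then $d_H(D,C)\le\delta$, and the current cap is $D(\frac12)$.

For small $\delta$, this cap lies in a fixed ball and its volume is bounded below. By (1.3), the affine map from the frame to these coordinates is bounded, and so is its inverse. Norms in the two coordinate systems are therefore uniformly equivalent.

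Let $\mathcal L=\mathcal X-\xi_*$, and fix a linear decomposition $\mathcal L=(\mathcal L\cap\mathcal T)\oplus\mathcal M$. Call a retained sample *low* if its height is at most $s_0$.

**Lemma 4.4.** *There are $m_1$, $\delta_1>0$ and $c_1>0$, independent of $t$ and $\Sigma$, with the following property. If $m\ge m_1$ and $\eta(t)\le\delta\le\delta_1$, then for every nonzero $\zeta\in\mathcal M$ some low sample satisfies*

$$|p_i^T\zeta(z_i)|\ge c_1\|\zeta\|.$$

*Proof.* Suppose not. Then for each $k$ there are a configuration with $m\ge k$ and $\eta(t)\le\delta\le1/k$, and a unit field $\zeta_k\in\mathcal M$, such that $|p_i^T\zeta_k(z_i)|<1/k$ for all low samples. After passing to a subsequence, the frames converge to an affine coordinate system and $\zeta_k\to\zeta\in\mathcal M$, with $\|\zeta\|=1$. The bodies $D_k$ converge to $C$.

Put $\Omega=\partial C\cap\{v<s_0\}$. We claim that the points of $\Omega$ that are limits of low samples are dense in $\Omega$.

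Under rule (II), the limiting rays start in $\operatorname{int}C$ and have dense directions. Their exit points are thus dense in $\partial C$. Suppose the $i$-th ray exits in $\Omega$. For large $k$, the $i$-th ray then leaves $D_k$ below height $\frac12$, hence through the graph of $f$. The sample is retained and converges to the limiting exit point.

Under rule (I), let $F_k$ be the normalized function and $Q_k=\{F_k\le1\}$. The sets $Q_k$ converge to the projection $Q$ of $C$. By (1.2), $0\le F_k\le M$ on $Q_k+(Q_k-Q_k)$, which contains a neighborhood of $Q_k$ of fixed radius. So the $F_k$ are uniformly Lipschitz on a smaller such neighborhood. It follows that every point of $C$ of height below $1$ projects into $\operatorname{int}Q$.

Thus $\Omega$ is the graph of a continuous function over an open subset of $\operatorname{int}Q$. The limits of the sampling points $x_i$ are dense in this subset. The vertical lines through them meet $\operatorname{int}C$, so the corresponding samples converge to points of $\Omega$. This proves the claim.

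At each of these limit points, an accumulation point of the $p_i$ is a nonzero normal of $C$ orthogonal to $\zeta$. By closedness, every point of $\Omega$ has a unit normal orthogonal to $\zeta$. This covers all points where the unit normal is unique. By the third fact about convex bodies, all normals on $\Omega$ are then orthogonal to $\zeta$. Hence $\zeta\in\mathcal T_{s_0}\cap\mathcal M=\{0\}$, a contradiction. □

**Lemma 4.5.** *There is $m_0$ such that, for $m\ge m_0$, every iteration of MPE with $t\le\frac12$ and $\eta(t)\le e^{-m\lambda}$ is a success.*

*Proof.* Below, $K$ and $c$ denote positive constants independent of $m$, $\lambda$, $t$ and $\Sigma$. Every smallness requirement in the proof follows from an inequality of the form

$$K\lambda e^{K\lambda}\sqrt{m\delta}\le1. \tag{4.3}$$

Since $\delta=e^{-m\lambda}$, this holds for all $\lambda\ge1$ once $m$ is large.

*Residuals of tangent fields.* By (3.1), each retained $z_i$ is within $K\delta$ of a point $z\in C$, and $p_i^T(y-z)\le K\delta$ for all $y\in C$. Suppose $\|\zeta\|\le K$ and both points $e^{\pm\sqrt\delta\,\zeta}z$ lie in $C$. Substituting them for $y$ gives $\pm\sqrt\delta\,p_i^T\zeta(z)\le K\delta$. Therefore

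$$|p_i^T\zeta(z_i)|\le K\sqrt\delta. \tag{4.4}$$

By (4.1), this applies to $\zeta=\xi_*$ and every retained sample. By Lemma 4.3, it applies to every $\zeta\in\mathcal T$ with $\|\zeta\|\le K$ and every low sample.

*The fitted field.* By (4.4), the objective in (3.2) is at most $K\delta$ at $\xi_*$. Its minimizer therefore satisfies

$$\|\xi\|\le K,\qquad |p_i^T\xi(z_i)|\le K\sqrt{m\delta}.$$

Write $\xi=\bar\xi+\zeta$, with $\bar\xi\in\xi_*+(\mathcal L\cap\mathcal T)$ and $\zeta\in\mathcal M$. Then $\bar\xi\in\mathcal T\cap\mathcal X$ and $\|\bar\xi\|\le K$. Applying (4.4) to $\bar\xi$, and Lemma 4.4 to $\zeta$, we get $\|\zeta\|\le K\sqrt{m\delta}$.

Put $\Phi=e^{-\lambda\xi}$ and $\bar\Phi=e^{-\lambda\bar\xi}$. The usual perturbation bound for the exponential and the identity $\det e^Y=e^{\operatorname{tr}Y}$ give

$$\|\Phi-\bar\Phi\|\le K\lambda e^{K\lambda}\sqrt{m\delta},\qquad \det\Phi\ge\tfrac12\det\bar\Phi. \tag{4.5}$$

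*Step 3.* Put $s=\frac12e^{-\lambda}$ and let $y$ be a vertex of $\frac12\Sigma$. A ball of radius $2c$ about $y$ lies in $\Sigma\subset D(\frac12)$, so the ball of radius $c$ lies in $C(\frac12)$. By (4.2), $C(s)$ contains the ball of radius $ce^{-K\lambda}$ about $\bar\Phi y$. Hence $D(s)$ contains the concentric ball of radius $ce^{-K\lambda}-\delta$.

By (4.3) and (4.5), this ball contains $\Phi y$. Thus $\Sigma'\subset D(s)$ and the test in Step 3 is passed. Moreover, $\mathcal C(\ell')\subset D(s)$, and in the original coordinates

$$\ell'-f^*\le e^{-\lambda}t. \tag{4.6}$$

*Step 4.* A homothety about a lowest point shows that $\operatorname{vol}C(r)\ge r^d\operatorname{vol}C$. Also $|\operatorname{vol}D(r)-\operatorname{vol}C(r)|\le K\delta$. By (4.3), these two volumes are within a factor two of each other for $r=s$ and $r=\frac12$. Using (4.2), (1.3) and (4.5), we obtain

$$\operatorname{vol}D(s)\le4\det\bar\Phi\,\operatorname{vol}D(\tfrac12)\le8(2\nu^2/5)^d\operatorname{vol}\Sigma'\le\nu^{3d}\operatorname{vol}\Sigma'.$$

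So the rounding ends within $3d\log_2\nu$ exchanges.

*Step 5.* In the original coordinates, (1.3), (4.6) and $\lambda\ge4\ln\nu$ give

$$\nu H(\Sigma'')\le\nu e^{-\lambda}t\le\nu^2e^{-\lambda}H(\Sigma)\le e^{-\lambda/2}H(\Sigma).\qquad\square$$

Bisection in rule (II) would cost a multiple of $\lambda$ evaluations and cancel the gain. The next lemma shows that Algorithm 3.1 is much faster, uniformly over all rays.

**Lemma 4.6.** *Let $f$ be tame. There is $K$, depending only on $f$ and $x_0$, such that every call of Algorithm 3.1 in MPE uses at most $K\ln\ln(\nu/\delta)$ evaluations.*

*Proof.* Let $s^*$ be the positive root of $\psi$, and put $\chi(r)=\psi(s^*+r)$ for $0<r\le3\nu$. All simplices used for sampling lie in the initial cap. Hence these functions belong to one definable family: the functions $r\mapsto h(z+re)$ that vanish at $0$ and are positive on $(0,3\nu]$, with $z$ and $e$ in a fixed ball. Where $\chi$ is $C^2$, put

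$$P(r)=r\chi'(r)/\chi(r).$$

Convexity gives $P\ge1$. All intervals in the next two paragraphs are intervals on which $\chi$ is $C^2$.

There is $P_0$ such that no member of the family has $P\ge P_0$ throughout an interval $[r,2r]$. Otherwise, for each $\tau$, take the infimum of $\chi(2r)/\chi(r)$ over all members and all such intervals with $P\ge\tau$. This is a finite definable function of $\tau$ that is at least $2^\tau$, contrary to polynomial boundedness.

Suppose $|rP'(r)|>\sigma$ on $[r_1,r_2]$, with $r_2>4r_1$. Then $P$ is monotone there, and it takes values below $P_0$ in both $[r_1,2r_1]$ and $[r_2/2,r_2]$. Hence $r_2/r_1\le4e^{P_0/\sigma}$. Let $\Gamma(\sigma)$ be the supremum of $4$ and of all these ratios over the family. It is finite, definable and nonincreasing. By Proposition 4.1(4), $\Gamma(\sigma)\le\sigma^{-A}$ for all $\sigma\le\frac12$, with a suitable $A$.

Let $Z_\sigma$ be the set of $r$ near which $\chi$ is not $C^2$, or at which $|rP'(r)|>\sigma$. By Proposition 4.1(3), it is covered by a uniformly bounded number of intervals, each with endpoint ratio at most $\sigma^{-A}$.

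Consider a pass with parameter $\mu$, and put $\sigma=2^{-\mu}/30$. Suppose $[w,3w]$ does not meet $Z_\sigma$. The points $r_j=b+jw-s^*$ satisfy $w<r_1\le2w$ and $r_2=r_1+w$, and $u_j=r_j/P(r_j)$. The number $\vartheta=P(r_1)/P(r_2)-1$ satisfies $|\vartheta|\le\sigma\ln2$. Therefore

$$|\hat s-s^*|=\Big|r_1-\frac{r_1}{1+\vartheta r_2/w}\Big|\le12\sigma w<2^{-\mu-1}w,$$

and the pass is a success.

Thus, at failures with parameter $\mu$, the number $\log_2w$ lies in a bounded number of intervals of length $O(\mu)$. Between two such failures it decreases by at least $\mu/2$. For $\mu\ge2$ this holds because a success with parameter $\mu/2$ must occur in between, and for $\mu=1$ it holds by bisection. Each value of $\mu$ therefore has $O(1)$ failures.

A success with $\mu\ge\log_2(\nu/\delta)$ ends the search. So only $O(\ln\ln(\nu/\delta))$ values of $\mu$ occur. The number of successes exceeds the number of failures by at most the number of these values. □

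**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with bounded level sets. Algorithm MPE has the following properties.*

1. *For every $m$ and either rule, $N(\varepsilon)\le N_0+R(n,m)\big(1+\ln(t_0/\varepsilon)\big)$ for $\varepsilon<t_0$. Here $N_0$ is the cost of Step 1 and $R$ is a fixed polynomial.*
2. *If $f$ is tame, rule (II) is used and $m\ge m_0(f)$, then $N(\varepsilon)=O((\ln\ln\frac1\varepsilon)^2)$.*
3. *If $f$ is tame and satisfies (1.2), rule (I) is used and $m\ge m_0(f)$, then $N(\varepsilon)=O(\ln\ln\frac1\varepsilon)$.*
4. *If $f$ is $C^2$ near a minimizer with positive definite Hessian, rule (I) is used and $m\ge m_0(f)$, then $N(\varepsilon)=o(\ln\frac1\varepsilon)$.*

*In statements 2–4, $f$, $x_0$ and $m$ are fixed as $\varepsilon\to0$.*

*Proof.* Put $L_k=\ln(t_0/t_k)$. By (3.3), $L_k\to\infty$. Before iteration $k$, the step lengths of the successes sum to at most $2L_k$, and there are at most $2\nu L_k$ failures.

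A success increases the step length by $\lambda_j$, and a failure with $\lambda_j>\lambda_0$ decreases it by $\lambda_j/2$. So the step lengths of these failures sum to at most $4L_k$. Consequently

$$\lambda_k\le\lambda_0+2L_k,\qquad \sum_{j\le k}\lambda_j\le\lambda_0+(8+2\nu\lambda_0)L_k. \tag{4.7}$$

Let $k$ be the last index with $t_k>\varepsilon$. Then $L_k<\ln(t_0/\varepsilon)$, and $N(\varepsilon)$ is at most $N_0$ plus the cost of iterations $0,\dots,k$. Iteration $j$ costs at most $\lambda_j$ times a polynomial in $n$ and $m$. Thus (4.7) proves statement 1.

In the other cases Lemmas 4.1 and 4.5 apply. Since $\eta(t_j)\to0$, all iterations with step length below any fixed bound eventually succeed. Hence $\lambda_j\to\infty$, and (4.7) gives $k=o(L_k)$. Under rule (I) an iteration has bounded cost, which proves statement 4.

Now let $f$ be tame. As $\eta(t)\le t^a$ near $0$, there is $c\in(0,1)$ such that, for large $j$, iteration $j$ succeeds whenever $\lambda_j\le cL_j$. Put

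$$V_j=\min\{\lambda_j,\ cL_j/2\}.$$

After a failure with large $j$ we have $\lambda_{j+1}>cL_j/2$, so $V_{j+1}\ge V_j$. After a success,

$$V_{j+1}\ge\min\{2\lambda_j,\ cL_j/2+c\lambda_j/4\}\ge(1+c/4)V_j.$$

Since $V_k\le cL_k/2$, there are $O(\ln L_k)$ successes before iteration $k$. Every late failure halves the step length, so the number of failures is at most the number of successes plus a constant. Hence $k=O(\ln L_k)$, which proves statement 3.

Under rule (II), Lemma 4.6 and (4.7) bound the cost of each of these iterations by $O(\ln L_k)$. This proves statement 2. □

The unknown threshold $m_0(f)$ is removed by a standard interleaving.

**Theorem 4.2.** *There is a deterministic algorithm, using only a starting point, function values and subgradients, that converges R-linearly on every convex $f:\mathbb R^n\to\mathbb R$ with bounded level sets. Let $\varepsilon_N$ be the error in function value of its reported point after $N$ evaluations. If $f$ is also tame, there is $c>0$, depending on $f$ and the starting point, such that*

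$$\varepsilon_N\le\exp\big(-e^{c\sqrt N}\big)\qquad\text{for all large }N.$$

*If $f$ is tame and satisfies (1.2), then $\sqrt N$ can be replaced by $N$. If $f$ is $C^2$ near a minimizer with positive definite Hessian, then $\varepsilon_N^{1/N}\to0$.*

*Proof.* Enumerate the copies of MPE with $m=1,2,4,\dots$ and either sampling rule. Give the $i$-th copy the evaluations whose serial numbers are odd multiples of $2^{i-1}$. Among the points reported by the copies, report one that was reported with the lowest level $\ell$.

Each copy is slowed by a fixed factor. The proof of Theorem 4.1 bounds the number of evaluations until its level is within $\varepsilon$ of $f^*$. So each bound of that theorem passes to the combined algorithm, and solving for $\varepsilon$ gives the stated estimates. □

For tame $f$, the same rates hold for the distance to the set of minimizers. Indeed, by Proposition 4.1(4) this distance is at most a positive power of $f(x)-f^*$ when the latter is small.

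## 5 Examples

We report no numerical experiments. Table 1 lists consequences of Theorem 4.2, together with a matrix $W$ that generates the symmetry of the limit shape. The orders in the last column persist under any invertible affine change of variables, which need not be known to the algorithm.

| Function | Type of minimum | $W$ | $N(\varepsilon)$ |
|---|---|---|---|
| $\Vert x\Vert_1+\Vert x\Vert^2$ | sharp | $I$ | $O(\ln\ln\frac1\varepsilon)$ |
| $\max\{x_2,\ 2x_1^2-x_2\}$ | on a curved ridge | $\operatorname{diag}(\frac12,1)$ | $O(\ln\ln\frac1\varepsilon)$ |
| $x_1^4+x_2^6$ | zero Hessian | $\operatorname{diag}(\frac14,\frac16)$ | $O(\ln\ln\frac1\varepsilon)$ |
| $\max\{x_1^2-x_2,0\}+\Vert x\Vert^4$ | nonsmooth and degenerate | $\frac14I$ | $O((\ln\ln\frac1\varepsilon)^2)$ |
| $\lambda_{\max}(B_0+\sum_jx_jB_j)$, symmetric $B_j$, bounded level sets | any multiplicity | depends on the data | $O((\ln\ln\frac1\varepsilon)^2)$ |

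Table 1. Bounds given by Theorem 4.2.

Newton's method with unit steps converges only linearly on the third function. The fourth violates (1.2), and its limit shape has a vertical face.

Some assumption beyond convexity is necessary. We recall the classical construction [16], in a form that yields a single bad function for a given deterministic method on $\mathbb R$. Put

$$r_k=4^{-k},\qquad I_k=(c_k-r_k,\ c_k+r_k),\qquad \phi_k(x)=b_k+r_k|x-c_k|,$$

where $c_0=b_0=0$ and $b_{k+1}=b_k+r_k^2/2$. Choose $c_{k+1}=c_k\pm r_k/4$ so that query $k+1$ lies outside $I_{k+1}$, and answer it according to $\max_{j\le k+1}\phi_j$.

We have $\phi_{k+1}\ge\phi_k$ on $I_{k+1}$ and $\phi_{k+1}\le\phi_k$ outside $I_k$. So all answers are valid for $f=\sup_k\phi_k$, and $f^*\le\lim_jb_j=b_k+\frac8{15}r_k^2$. The first $k$ queries have values at least $b_k+r_k^2$. Their errors are therefore at least $\frac7{15}16^{-k}$.

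## 6 Conclusion

Scalar equations in function values, used in [20] to obtain a linear rate, can give a superlinear rate once the multiplicative parameter is a matrix and is placed in Euler's identity. For convex functions with bounded level sets, tameness replaces the usual assumptions of smoothness and nondegeneracy. The reason is that the small caps of a tame convex function have a limit shape, and every limit shape is self-similar.

MPE is a multipoint method rather than a gradient descent method, and we make no claim about its practical efficiency. We have not bounded $m_0(f)$ or the time at which the fast rate begins, and we have not analyzed rounding errors. It remains open whether $O(\ln\ln\frac1\varepsilon)$ evaluations suffice without (1.2), and whether superlinear convergence is possible in o-minimal structures that are not polynomially bounded.
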